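# Table Sizes for Generalized Parametric Paths in Planar and Separable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the scalar generalized path problem, every edge applies a linear function to the value entering it, and the cost of a path is the composition of these functions. Gajjar, Varma, Chatterjee and Radhakrishnan showed that on an $n$-vertex acyclic graph the optimal cost has at most $n^{\log n+O(1)}$ linear pieces.

We determine how the leading constant in the exponent depends on the separators of the graph. On planar graphs, and on every proper minor-closed class containing them, the worst-case number of pieces is $n^{(1/6+o(1))\log n}$. More generally, suppose that balls of radius $h$ have balanced separators of size $n^\theta h$, where $0\le\theta\le 1/2$. Then the number of pieces is at most $n^{(1/6+\theta(1-\theta)/3+o(1))\log n}$, and this is attained with separators of size $O(n^\theta h)$. The upper bounds hold for directed graphs without loops or parallel edges, and they allow directed cycles and slopes of either sign.

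## 1 Introduction

Travel times in a road network and conversion rates in a market are naturally described by functions that are composed along a path. The best path then depends on the initial value. A query can be answered quickly if all the best paths have been stored in a table, so one would like to know how large this table can be.

We use the model of Gajjar, Varma, Chatterjee and Radhakrishnan [GVCR21], except that we allow cycles. Logarithms are to base 2. Graphs have no loops and at most one edge from any vertex to any other. Planarity, minors and balls refer to the underlying undirected graph.

**Definition 1.1.** A *scalar Generalized Path Problem (GPP) with linear weights* consists of a directed graph $G=(V,E)$, a source $s$, a sink $t\ne s$ reachable from $s$, and a weight $w_e(x)=a_ex+b_e$ with $a_e,b_e\in\mathbb R$ on each edge $e$. A walk $P=(e_1,\dots,e_r)$ has $\mathsf{cost}(P)=w_{e_r}\circ\dots\circ w_{e_1}$, and
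$$\mathsf{cost}_G(x)=\inf\{\mathsf{cost}(P)(x): P\text{ is an } s\text{-}t\text{ walk}\}.$$

The function $\mathsf{cost}_G$ is concave and piecewise linear on the interval where it is finite, and each non-constant piece is the cost of a walk (see the proof of Lemma 4.4). We write $p(\mathsf{cost}_G)$ for its number of pieces. If $G$ is acyclic, it is the lower envelope of the costs of the $s$-$t$ paths.

**Problem 1.2 (GPP with Preprocessing, PGPP).** *Input:* a scalar GPP instance. *Output:* a table with one entry for each piece of $\mathsf{cost}_G$.

Theorem 4.1 of [GVCR21] states that $p(\mathsf{cost}_G)\le n^{\log n+O(1)}$ for acyclic $G$ with $n$ vertices. This bound takes no account of the shape of the graph. We refine it using the following parameter. The *$h$-ball* about a vertex is the set of vertices within $h$ edges of it.

**Definition 1.3.** Let $\kappa\ge1$. A graph $G$ is *$\kappa$-separable* if for every $Z\subseteq V$ and every integer $h\ge1$ there is a set $S$ of at most $\kappa h$ vertices such that each $h$-ball of $G-S$ contains at most $|Z|/2$ vertices of $Z$.

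Every $n$-vertex graph is $n$-separable, and subgraphs of $\kappa$-separable graphs are $\kappa$-separable. Our bounds are expressed through the function
$$c(\theta)=\begin{cases}\dfrac16+\dfrac{\theta(1-\theta)}3 & \text{if } 0\le\theta\le\frac12,\\[2mm] \dfrac14&\text{if }\frac12\le\theta\le1.\end{cases}$$

Here is where this function comes from. The earlier proof halves a path $\log n$ times, and pays a factor of about $n$ each time to name the midpoint. There are two cheaper ways to cut a path with $h$ edges. If the path is confined to $Wh$ vertices, a random sample of about $W$ vertices supplies the cut points. If the graph is $\kappa$-separable, about $\kappa h$ vertices do. This suggests the bound $\prod_h\min\{W,\kappa h\}$, where $h$ runs over the powers of two up to $n/W$. For $\kappa=n^\theta\le\sqrt n$, the product is largest near $W=(\kappa n)^{1/3}$, where it is $n^{(c(\theta)+o(1))\log n}$. We prove this bound and construct graphs that attain it.

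**Our Contributions.** All results concern scalar GPP with linear weights.

1. Graphs with no $K_r$ minor are $3r^2$-separable (see Section 3).
2. On every $n^\theta$-separable graph, the table has at most $n^{(c(\theta)+o(1))\log n}$ entries. Slopes are arbitrary and cycles are allowed (see Sections 4 and 5).
3. For every $\theta$, this bound is attained on acyclic $O(n^\theta)$-separable graphs with positive slopes. For $\theta=0$ these graphs are planar (see Section 6).
4. Hence the worst-case table size is $n^{(1/6+o(1))\log n}$ on planar graphs, and on every proper minor-closed class containing them (see Corollary 6.3).

Since every graph is $n$-separable, the second result contains the bound of [GVCR21]. Our focus is the range $\theta<1/2$, where the structure of the graph lowers the exponent.

## 2 Applications and Related Works

### 2.1 Parametric Shortest Paths

In the classical parametric shortest path problem, linear edge costs are added along a path. Gusfield [G80] gave the upper bound $n^{\log n+O(1)}$, and Carstensen [C83] gave the lower bound $n^{\Omega(\log n)}$. Mulmuley and Shah [MS01] simplified her construction.

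The closest earlier work on planar graphs is that of Gajjar and Radhakrishnan [GR19], who proved an $n^{\Omega(\log n)}$ lower bound there. The parameters in their proof give the constant $1/64$ in the exponent. Our lower bound is also built with additive costs first, and it raises this constant to $1/6$.

### 2.2 Applications to Transportation

If $x$ is a departure time and $w_e(x)$ an arrival time, we obtain time-dependent shortest paths. Foschini, Hershberger and Suri [FHS14] proved the bound $n^{\Theta(\log n)}$ for FIFO networks, whose weights are non-decreasing. The upper bound of [GVCR21] removes the FIFO assumption on acyclic graphs.

FIFO networks of bounded treewidth have tables of polynomial size [FHS14, BS17]. By [RS86], this covers every minor-closed class that omits a planar graph. Corollary 6.3 treats all the other proper minor-closed classes.

**Example: Roads with Overpasses.** Road networks have cycles, and overpasses make them non-planar. A graph drawn in the plane with at most $q$ crossings per edge has layered treewidth at most $6(q+1)$ [DEW17]. By Lemma 3.2 and Theorem 4.1, its table has at most $n^{(1/6+o(1))\log n}$ entries whenever $q=n^{o(1)}$.

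## 3 Separability of Planar and Minor-Free Graphs

In this section, we give two sufficient conditions for separability, and show how to amplify it. Separators for balls were studied in sparse graph classes by Nešetřil and Ossona de Mendez [NO16]. We need their size to be linear in the radius. The first proof adapts the clique-growing arguments of [AST90, PRS94].

**Lemma 3.1.** *A graph with no $K_r$ minor is $3r^2$-separable.*

*Proof.* Fix $Z$ and $h$. Call an $h$-ball *heavy* if it contains more than $|Z|/2$ vertices of $Z$. Any two heavy balls meet. Let $Y(S)$ be the set of centres of heavy balls of $G-S$. Enlarging $S$ can only shrink $Y(S)$.

We maintain disjoint, connected, pairwise adjacent sets $T_1,\dots,T_q$, each with at most $3rh$ vertices, starting with $q=0$. Let $S$ be their union. As there is no $K_r$ minor, $q<r$ and $|S|\le3r^2h$. If $Y(S)$ is empty, we are done. Otherwise pick $v\in Y(S)$. Call $T_i$ *near* if some path with at most $3h$ edges joins $v$ to $T_i$ and meets $S$ only at its last vertex.

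If every $T_i$ is near, add a new set consisting of $v$ and one such path for each $i$, without the last vertices. The invariant is preserved, and $Y(S)$ loses $v$.

If some $T_i$ is not near, discard it, and let $S'=S\setminus T_i$. The $3h$-ball about $v$ in $G-S'$ avoids $T_i$. Every heavy ball of $G-S'$ meets the heavy ball about $v$, so it lies in this $3h$-ball. It is therefore also a heavy ball of $G-S$, with the same centre. Thus $Y(S')=Y(S)$.

Each step decreases $(|Y(S)|,q)$ lexicographically, so the process ends. ∎

A *layering* is a partition of $V$ into a sequence of layers such that each edge lies within one layer or joins consecutive layers. A graph has *layered treewidth* at most $q$ if it has a layering and a tree decomposition in which each bag has at most $q$ vertices from each layer [DMW17].

**Lemma 3.2.** *A graph of layered treewidth at most $q$ is $7q$-separable.*

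*Proof.* If no $h$-ball is heavy, take $S=\emptyset$. Otherwise all heavy balls lie within distance $3h$ of the centre of one of them. Hence they lie in a subgraph $G'$ induced by $6h+1$ consecutive layers. This subgraph has a tree decomposition with bags of size at most $7qh$. By the standard separator property of tree decompositions, there is a bag $S$ such that each component of $G'-S$ contains at most $|Z|/2$ vertices of $Z$. A heavy ball of $G-S$ would lie in one of these components, so there is none. ∎

**Lemma 3.3.** *Let $G$ be $\kappa$-separable. For every $Z\subseteq V$ and all integers $h\ge1$ and $j\ge0$, there is a set $S$ of at most $5^j\kappa h$ vertices such that each $h$-ball of $G-S$ contains at most $|Z|/2^j$ vertices of $Z$.*

*Proof.* For $j=0$, take $S=\emptyset$. To pass from $j$ to $j+1$, let $S_0$ be the set given for $j$ and radius $3h$. In $G-S_0$, choose a maximal family of disjoint $h$-balls, each containing more than $|Z|/2^{j+1}$ vertices of $Z$. There are fewer than $2^{j+1}$ of them.

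Let $Z_i$ be the part of $Z$ in the $3h$-ball of $G-S_0$ about the $i$-th centre, so that $|Z_i|\le|Z|/2^j$. Apply Definition 1.3 to $Z_i$ and $h$ to obtain $S_i$. Let $S$ be the union of $S_0$ and all the $S_i$. Then $|S|\le(3\cdot5^j+2^{j+1})\kappa h\le5^{j+1}\kappa h$.

Suppose an $h$-ball $B$ of $G-S$ has $|B\cap Z|>|Z|/2^{j+1}$. The $h$-ball of $G-S_0$ with the same centre meets a chosen ball, so $B\cap Z\subseteq Z_i$ for some $i$. The choice of $S_i$ now gives $|B\cap Z|\le|Z_i|/2$, a contradiction. ∎

## 4 Upper Bound for Scalar PGPP on Separable Graphs

In this section, we prove our main theorem. One lemma, which is immediate for acyclic graphs, is deferred to Section 5.

**Theorem 4.1.** *Let $G$ be an $n^\theta$-separable directed graph on $n$ vertices, where $0\le\theta\le1$, with arbitrary linear weights. Then*
$$p(\mathsf{cost}_G)\le 2^{\,c(\theta)\log^2n+O(\log^{5/3}n)},$$
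*where the implied constant is absolute.*

We first pass to networks in which values behave like times.

**Definition 4.2.** A directed graph with linear weights is a *normal network* if every edge has $a_e>0$, $w_e(0)>0$ and $w_e(1)>1$. A non-empty $u$-$v$ walk $Q$ is *fastest at time* $y\in(0,1)$ if $\mathsf{cost}(Q)(y)<1$ and every other $u$-$v$ walk, including the empty one when $u=v$, has strictly larger cost at $y$. It is *fastest* if this holds for some $y$. It is *early* if this holds for some $y$ with $\mathsf{cost}(Q)(y)\le1/2$.

**Fact 4.3.** *The following hold in a normal network.*

1. *Every fastest walk is a simple path. Its subpaths are fastest at the times when they are entered. Subpaths of early paths are early.*
2. *Let $\mathcal A$ be a set of $u$-$z$ paths and $\mathcal B$ a set of $z$-$v$ paths. At most $|\mathcal A|+|\mathcal B|$ fastest paths have the form $AB$ with $A\in\mathcal A$ and $B\in\mathcal B$.*

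*Proof.* (1) We have $w_e(y)>y$ on $[0,1]$ and $w_e(y)>1$ for $y\ge1$. So times strictly increase along any walk that starts in $(0,1)$ and arrives before time 1. Since the weights are strictly increasing, removing a cycle from such a walk strictly improves it. Similarly, replacing a subpath by one that is at least as good gives a walk that is at least as good.

(2) This is the usual alternation-free argument (see [GR19]). For each such path, choose a time at which it is fastest, and sort the paths by these times. The arrival times at $z$ are earliest possible, so they increase along the list too. The times at which a given path is fastest form an interval, being an intersection of half-lines. Hence each $A$ occupies a contiguous part of the list, and so does each $B$. Every entry therefore introduces a new $A$ or a new $B$. ∎

**Lemma 4.4.** *Let $G$ be $\kappa$-separable with $n$ vertices. Suppose every $50\kappa$-separable normal network with at most $2n$ vertices has at most $\Xi$ early paths. Then $p(\mathsf{cost}_G)=O(n^2(\Xi+1))$.*

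*Proof.* **Making the slopes positive.** We double the vertices, as is standard for inequalities in two variables [HMNT93]. Let $H$ have vertex set $V\times\{\pm1\}$. For each edge $e=(u,v)$ with $a_e\ne0$ and each sign $\sigma$, let $\sigma'=\sigma\operatorname{sgn}(a_e)$. Add an edge from $(u,\sigma)$ to $(v,\sigma')$ with weight $y\mapsto\sigma'w_e(\sigma y)$, which has slope $|a_e|$.

The graph $H$ is $50\kappa$-separable. Indeed, given $Z$, apply Lemma 3.3 with $j=2$ to its projection to $G$, and delete both copies of the resulting set.

Let $f^\sigma$ be the optimal cost from $(s,\sigma)$ to $(t,+1)$ in $H$. Walks of $G$ that use an edge of slope zero have constant costs. Let $c_0$ be the infimum of these constants. Every other $s$-$t$ walk lifts uniquely to a walk ending at $(t,+1)$. Hence
$$\mathsf{cost}_G(x)=\min\{c_0,\ f^{+}(x),\ f^{-}(-x)\},$$
where an empty infimum is $+\infty$. We will see that $f^+$ and $f^-$ are concave, non-decreasing and piecewise linear where finite. It is then enough to bound the number $T$ of pieces of positive slope in one of them. Rename its source and sink $s$ and $t$, and delete the vertices that lie on no $s$-$t$ walk.

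**Finding a path for each piece.** Let $f_v(x)$ be the optimal cost from $s$ to $v$. If $f_t(x)$ is finite, then so is every $f_v(x)$, and these values solve the system
$$y_s\le x,\qquad y_v\le w_e(y_u)\quad\text{for all } e=(u,v).\tag{4.1}$$
Conversely, every solution has $y_v\le f_v(x)$. Thus $f_v$ is the value of a linear program with right-hand side linear in $x$. On the interval where (4.1) is feasible, it is continuous, concave, non-decreasing and piecewise linear with finitely many pieces.

Let $x$ be interior to a piece of $f_t$ of positive slope. Call $e=(u,v)$ *tight* if $f_v(x)=w_e(f_u(x))$. Let $A$ be the set of vertices that reach $t$ by tight edges. We claim that $s\in A$ and $f_s(x)=x$.

If not, take $x'$ slightly below $x$. Put $y_v=f_v(x)$ on $A$ and $y_v=f_v(x')$ elsewhere. This solves (4.1) for $x'$: edges entering $A$ had slack, edges leaving $A$ are satisfied by monotonicity, and $y_s\le x'$. So $f_t(x')\ge f_t(x)$, a contradiction.

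Choose interior points $x_1<\dots<x_T$ of the $T$ pieces. Let $P_i$ be a simple $s$-$t$ path that is tight at $x_i$. Any path that is optimal at $x_i$ has the line of the $i$-th piece as its cost, so it is optimal at no other $x_j$.

**Normalizing.** Choose $x_0<x_1$ in the first of these pieces and $x_{T+1}>x_T$ in the last. Every vertex $v$ of $P_i$ satisfies
$$f_v(x_0)<f_v(x_i)<f_v(x_{T+1}).$$
The first inequality follows by using the part of $P_i$ before $v$. If the second failed, the part after $v$ would give $f_t(x_{T+1})\le f_t(x_i)$.

Delete the vertices that lie on no $P_i$. At each remaining vertex $v$, rescale values affinely so that $f_v(x_0)$ becomes 0 and $f_v(x_{T+1})$ becomes 1. By (4.1), we now have $w_e(0)\ge0$ and $w_e(1)\ge1$. Each $P_i$ departs and arrives in $(0,1)$.

Add small generic positive constants to the $b_e$. The network becomes normal. At each of the $T$ departure times there is now a unique best simple path, because the cost of a simple path depends linearly on exactly the $b_e$ of its own edges. This path was optimal before the perturbation, and it arrives before time 1. So the network has at least $T$ fastest $s$-$t$ paths.

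**Splitting at time 1/2.** Call a path *late* if it is fastest at some time $y\ge1/2$. Reverse all edges and give them the weights $y\mapsto1-w_e^{-1}(1-y)$. The result is a normal network, and late paths become early paths in it. So there are at most $\Xi$ late paths.

A fastest $s$-$t$ path that is neither early nor late has the form $AeB$, where $A$ is early or empty, $e$ is an edge, and $B$ is late or empty. For fixed $e$, two uses of Fact 4.3(2) bound the number of such paths by $2\Xi+1$. Thus $T=O(n^2(\Xi+1))$. ∎

From now on, $H$ is a $2^k$-separable normal network with $N\le2^\ell$ vertices, where $\ell\ge2$ is an integer and $0\le k\le\ell$. Put
$$\gamma=\lceil\ell^{1/3}\rceil,\qquad\Gamma=\gamma^2.$$

The next lemma is a weighted form of the halving argument of [G80, GVCR21]. The weights are handled by the alphabetic code of Gilbert and Moore [GM59].

**Lemma 4.5.** *Let $S$ be a non-empty vertex set, $g\ge0$ an integer, and $\mathcal F_0,\dots,\mathcal F_D$ sets of paths. Let $\mathcal C$ be a set of fastest paths. Suppose each member of $\mathcal C$ can be cut at vertices of $S$ into segments $A_i\in\mathcal F_{j_i}$ with $\sum_i2^{-j_i}\le2^g$. Then*
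$$|\mathcal C|\le N^2\sum_{j=0}^D(3|S|)^{j+g+1}|\mathcal F_j|.$$

*Proof.* Fix such a decomposition of each member. Lay half-open intervals of lengths $2^{-j_i-g}$ side by side in $[0,1)$, in the order of the segments. Inside the $i$-th, choose a dyadic interval $J_i$ of length $2^{-j_i-g-1}$.

If a dyadic interval $J$ of length $2^{-d}$ contains some $J_i$, then the segments with $J_i\subseteq J$ are consecutive and form a fastest path. Let $\mathcal C_d$ be the set of all paths obtained in this way from members of $\mathcal C$. Then $\mathcal C_0=\mathcal C$, and $\mathcal C_d$ is empty for $d>D+g+1$.

Either $J$ equals some $J_i$, or each $J_i\subseteq J$ lies in one half of $J$. So a member of $\mathcal C_d$ belongs to $\mathcal F_{d-g-1}$, or belongs to $\mathcal C_{d+1}$, or consists of two members of $\mathcal C_{d+1}$ joined at a vertex of $S$. Let $M_d$ be the largest number of members of $\mathcal C_d$ with the same endpoints. By Fact 4.3(2),
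$$M_d\le|\mathcal F_{d-g-1}|+(1+2|S|)M_{d+1},$$
where $\mathcal F_j=\emptyset$ for $j<0$. Expand this recurrence and use $|\mathcal C|\le N^2M_0$. ∎

Taking all vertices for $S$ and all edges for $\mathcal F_0$, we get
$$\#\{\text{fastest paths with at most }2^b\text{ edges}\}\le N^4(3N)^{b+1}.\tag{4.2}$$
In particular, there are $2^{O(\ell^2)}$ fastest paths. Our key lemma uses separability to improve (4.2).

**Lemma 4.6.** *For every integer $0\le b\le\ell$, the number of fastest paths with at most $2^b$ edges is at most $2^{\,kb+b^2/2+O(\ell^{5/3})}$.*

*Proof.* For a vertex set $U$, count the fastest paths with at most $2^b$ edges whose internal vertices all lie in $U$. Let $2^{\Phi(a,b)}$ be the maximum of this count over $|U|\le2^a$, or 1 if that is larger. If $a<0$, only single edges are counted, so $\Phi(a,b)\le2\ell$. If $b<\gamma$, then $\Phi(a,b)=O(\gamma\ell)$ by (4.2).

Suppose $a\ge0$ and $b\ge\gamma$, and fix $U$. By Lemma 3.3, there is a non-empty set $S$ with $\log|S|\le k+b+3\Gamma$ such that every $2^b$-ball of $H-S$ contains at most $2^{a-\Gamma}$ vertices of $U$.

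Divide a counted path into at most $2^\gamma$ blocks, each with at most $2^{b-\gamma}$ edges. In each block that meets $S$, mark the first and the last vertex of $S$. Cutting at the marked vertices gives at most $2^{\gamma+2}$ segments.

If a segment has an internal vertex in $S$, that vertex is unmarked. So the segment lies between the two marked vertices of one block. Hence every segment is of one of two kinds:

- it has at most $2^{b-\gamma}$ edges; or
- its internal vertices lie in $U\cap B$, where $B$ is one of the at most $N$ balls of radius $2^b$ in $H-S$.

There are at most $2^{\Phi(a,b-\gamma)}+N2^{\Phi(a-\Gamma,b)}$ possible segments. Apply Lemma 4.5 with $D=0$ and $g=\gamma+2$. Since $\gamma\Gamma=O(\ell)$, we obtain
$$\Phi(a,b)\le\max\{\Phi(a,b-\gamma),\ \Phi(a-\Gamma,b)\}+\gamma(k+b)+O(\ell).$$

Expand this recurrence from $(\ell,b)$. At most $\ell/\Gamma+1$ steps decrease the first argument, and each adds $O(\gamma\ell)$. The other steps occur at the values $b,b-\gamma,\dots$ of the second argument. Together they add at most $kb+b^2/2+O(\gamma\ell+\ell^2/\gamma)$. Every error term is $O(\ell^{5/3})$. ∎

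For long paths, we need to know that different segments stay in nearly disjoint parts of the graph.

**Lemma 4.7.** *There is a family $\mathcal R$ of $N^{O(1)}$ vertex sets, called regions, with the following property. Whenever an early path is cut into segments $A_1,\dots,A_r$, there are regions $X_i\supseteq V(A_i)$ such that each vertex of $H$ lies in $X_i$ for only $O(\log N)$ indices $i$.*

If $H$ is acyclic, the intervals of a topological order serve as regions, and each vertex lies in at most two of the $X_i$. The general case is proved in Section 5. We can now prove the theorem.

*Proof of Theorem 4.1.* By Lemma 4.4, it suffices to count the early paths of $H$ when $\ell=\lceil\log2n\rceil$ and $k=\min\{\ell,\log(50n^\theta)\}$.

For a vertex set $U$, count the early paths with at most $2^b$ edges and all vertices in $U$. For integers $0\le b\le a\le\ell$, let $2^{\Psi(a,b)}$ be the maximum of this count over $|U|\le2^a$, or 1 if that is larger. We want to bound $\Psi(\ell,\ell)$. We claim that for $b>\Gamma$,
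$$\Psi(a,b)\le\max_{0\le j\le\Gamma}\big\{j(a-b)+\Psi(a-j,b-\Gamma)\big\}+O(\ell^{4/3}).\tag{4.3}$$

Fix $U$. We choose cut points by sampling, as in [UY91]. There are $2^{O(\ell^2)}$ fastest paths inside $U$ with exactly $2^{b-\Gamma-1}$ edges. Each contains at least a $2^{b-\Gamma-1-a}$ fraction of $U$. By the union bound, some non-empty set $S$ of $O(\ell^2\,2^{a-b+\Gamma})$ vertices meets them all.

Divide a counted path into blocks of $2^{b-\Gamma-1}$ edges and a shorter remainder. Cut it at one vertex of $S$ in each full block. This gives at most $2^{\Gamma+1}+1$ segments $A_i$, each early and with at most $2^{b-\Gamma}$ edges.

Take regions $X_i$ from Lemma 4.7. Let $j_i$ be the largest $j\in\{0,\dots,\Gamma\}$ with $|X_i\cap U|\le2^{a-j}$. Then
$$\sum_i2^{-j_i}\le\sum_i\left(2^{-\Gamma}+\frac{2|X_i\cap U|}{2^a}\right)=O(\ell).$$
Let $\mathcal F_j$ consist of the early paths with at most $2^{b-\Gamma}$ edges that lie in $X\cap U$ for some region $X$ with $|X\cap U|\le2^{a-j}$. Then $A_i\in\mathcal F_{j_i}$ and $|\mathcal F_j|\le N^{O(1)}2^{\Psi(a-j,b-\Gamma)}$. Lemma 4.5 applies with $g=O(\log\ell)$, and
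$$(j+g+1)\log(3|S|)\le j(a-b)+O(\Gamma^2+\ell\log\ell).$$
This proves (4.3).

Write $d=a-b$. Start from $(a,b)=(\ell,\ell)$. Apply (4.3), following a maximizing $j$, for as long as $b>\max\{\Gamma,d-k\}$. Each step decreases $b$ by $\Gamma$ and increases $d$ by $\Gamma-j\in[0,\Gamma]$. There are at most $\ell/\Gamma$ steps, so the errors add up to $O(\ell^{5/3})$.

Now let $a,b,d$ denote the final values. Since $d$ never decreased, the main terms add up to at most $(\ell-a)d$. Bounding the remaining term by Lemma 4.6 gives
$$\Psi(\ell,\ell)\le(\ell-d-b)d+kb+b^2/2+O(\ell^{5/3}).$$

Let $\beta=\max\{0,d-k\}$. The stopping rule gives $b\le\beta+\Gamma$. If a step was taken, the condition before the last step gives $b+\Gamma>d-\Gamma-k$. If none was taken, then $\beta=0$. In both cases $|b-\beta|\le2\Gamma$. Replacing $b$ by $\beta$ changes the bound by $O(\Gamma\ell)$, so
$$\Psi(\ell,\ell)\le(\ell-d)d-\tfrac12\max\{0,d-k\}^2+O(\ell^{5/3}).\tag{4.4}$$

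The main term of (4.4) is concave in $d$ and never exceeds $\ell^2/4$. When $k\le\ell/2$, its derivative vanishes at $d=(\ell+k)/3$, where its value is $\ell^2/6+k(\ell-k)/3$. It is therefore at most $c(k/\ell)\,\ell^2=c(\theta)\log^2n+O(\log n)$. ∎

## 5 Regions in Graphs with Cycles

In this section, we prove Lemma 4.7. We view an early path as a shortest path for ordinary edge lengths, and define the regions using approximate distances.

Fix a start vertex $o$. For $x\in(0,1/2]$, let $\varphi_v=\varphi_v(x)$ be the minimum of $1/2$ and the optimal cost from $o$ to $v$ at $x$. Each $\varphi_v$ is positive and non-decreasing in $x$. We have $\varphi_o=x$, and $\varphi_v\le w_e(\varphi_u)$ for every edge $e=(u,v)$.

Give $e$ the positive length $w_e(\varphi_u)-\varphi_u$, and let $\mathrm{dist}_x$ be the resulting directed distance. The length of $e$ is at least $\varphi_v-\varphi_u$. Equality holds along any path $Q$ from $o$ that is fastest at $x$ and arrives by time $1/2$. Therefore
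$$\mathrm{dist}_x(u,v)=\varphi_v-\varphi_u\quad\text{whenever $u$ precedes $v$ on } Q.\tag{5.1}$$

A *monomial* is a function $x\mapsto c$ or $x\mapsto cx$ with $c>0$.

**Lemma 5.1.** *There are an absolute constant $C\ge1$ and a partition of $(0,1/2]$ into $N^{O(1)}$ intervals with the following property. On each interval, every finite distance $\mathrm{dist}_x(u,v)$ with $u\ne v$ is within a factor $C$ of a monomial $D_{uv}(x)$.*

*Proof.* Single points count as intervals. A composition of monomials is a monomial. After one cut of the domain, a finite minimum of monomials is a monomial, and a sum of two monomials is within a factor 2 of one.

*Arrival times.* For each edge $e$, we can split $(0,\infty)$ into $O(N\log N)$ intervals, on each of which some monomial $\mu$ satisfies $\mu\le w_e\le(1+1/N)\mu$. Use $b_e$ below $b_e/(Na_e)$, and $a_ey$ above $Nb_e/a_e$. In between, use constants on intervals whose endpoints have ratio at most $1+1/N$.

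Since each $\varphi_u$ is monotone, we can split $(0,1/2]$ into $N^{O(1)}$ intervals, on each of which every edge $e=(u,v)$ has a fixed monomial $\mu_e$ with
$$\mu_e(\varphi_u)\le w_e(\varphi_u)\le(1+1/N)\,\mu_e(\varphi_u).$$
Let $g_v(x)$ be the minimum of $1/2$ and the compositions of the $\mu_e$ along simple $o$-$v$ paths. Monomials are non-decreasing and satisfy $\mu(\lambda y)\le\lambda\mu(y)$ for $\lambda\ge1$. So induction along any simple path gives $\varphi_v\le(1+1/N)^Ng_v\le3g_v$.

If $\varphi_v<1/2$, induction along an optimal simple path gives $g_v\le\varphi_v$. The same inequality is trivial if $\varphi_v=1/2$. After one more cut per vertex, each $\varphi_v$ is within a factor 3 of a monomial.

*Edge lengths.* The length of $e=(u,v)$ equals $w_e(0)(1-\varphi_u)+(w_e(1)-1)\varphi_u$, where $1/2\le1-\varphi_u\le1$. After one more cut per edge, it is within a constant factor of a monomial $\nu_e$. It remains to treat distances under the lengths $\nu_e$.

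*Distances.* For every non-constant $\nu_e$ and constant $\nu_{e'}$, cut at the points where $\nu_e=2^j\nu_{e'}$ for an integer $|j|\le\lceil\log N\rceil$. On each resulting interval, one of two cases holds.

In the first case, some such ratio $\nu_e/\nu_{e'}$ stays between consecutive powers of two. Then $x$ varies by a factor of at most 2, and every distance is within a factor 2 of a constant.

In the second case, one member of each such pair is at least $N$ times the other throughout the interval. Then the longest edge of a given simple path always has the same type, constant or non-constant. The edges of the other type add up to at most its length. So each simple path has length within a factor 2 of a monomial. One more cut for each pair $u,v$ handles the minimum over paths. ∎

*Proof of Lemma 4.7.* Put $D_{uu}=0$, and $D_{uv}=\infty$ if $v$ is unreachable from $u$. For all $o$ and $x$, and all vertices $u,v,c$, include the following sets in $\mathcal R$:
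$$\begin{aligned}
X(u,v)&=\{z: D_{uz}\le C^2D_{uv}\text{ and }D_{zv}\le C^2D_{uv}\},\\
X^+(u,v,c)&=\{z\in X(u,v): D_{vc}\le C^2D_{zc}\},\\
X^-(u,v,c)&=\{z\in X(u,v): D_{cu}\le C^2D_{cz}\}.
\end{aligned}$$
On each interval of Lemma 5.1, each of these comparisons changes at most once. Hence $|\mathcal R|=N^{O(1)}$. Let $\Lambda=C^4$. Each defining inequality implies the same inequality with $\mathrm{dist}_x$ in place of $D$ and $\Lambda$ in place of $C^2$.

**Choosing the regions.** Let $Q$ start at $o$, be fastest at $x$, and arrive by time $1/2$. Write $\mathrm{dist}=\mathrm{dist}_x$ and $\varphi(v)=\varphi_v(x)$. Let the segment $A_i$ run from $u_i$ to $v_i$, and put $\delta_i=\varphi(v_i)-\varphi(u_i)>0$. Define its *window* to be
$$I_i=[\varphi(u_i)-4\Lambda\delta_i,\ \varphi(v_i)+4\Lambda\delta_i].$$
Among the vertices of $Q$ whose times lie in $I_i$, let $c_i$ be a median in the order of $Q$.

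Take $X_i=X^+(u_i,v_i,c_i)$ if $c_i$ comes after $v_i$, and $X_i=X^-(u_i,v_i,c_i)$ if $c_i$ comes before $u_i$. Otherwise take $X_i=X(u_i,v_i)$. By (5.1), $X_i$ contains $V(A_i)$.

**Bounding the overlap.** Fix a vertex $z$. Among the segments with $z\in X_i$, choose one with the smallest $\delta_i$. We count the segments with $z\in X_i$ up to and including this one. The later ones are handled symmetrically, with $X^-$ in place of $X^+$.

Renumber the counted segments $1,\dots,M$ in path order. Let $\omega=\varphi(v_M)$ and $\rho_i=\omega-\varphi(u_i)$. Then
$$\delta_i\le\rho_i\le\mathrm{dist}(u_i,z)+\mathrm{dist}(z,v_M)\le\Lambda(\delta_i+\delta_M)\le2\Lambda\delta_i.$$
Hence $\rho_{i+1}\le\rho_i-\delta_i\le(1-\frac1{2\Lambda})\rho_i$. So there is an absolute constant $K$ with $\rho_{i+K}\le\rho_i/(20\Lambda^2)$. We also have
$$[\omega-\rho_i,\ \omega+\rho_i]\subseteq I_i\subseteq[\omega-5\Lambda\rho_i,\ \omega+5\Lambda\rho_i].\tag{5.2}$$

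Let $i\le M-2K-2$ and $j=i+K+1$. We claim that $|\varphi(c_i)-\omega|>\rho_{j+1}$. Suppose not. Then $\varphi(c_i)\ge\varphi(u_{j+1})\ge\varphi(v_j)$, so $X_i=X^+(u_i,v_i,c_i)$. Since $z\in X_j$,
$$\mathrm{dist}(z,c_i)\le\mathrm{dist}(z,v_j)+\mathrm{dist}(v_j,c_i)\le\Lambda\delta_j+\rho_j+\rho_{j+1}\le3\Lambda\rho_j.$$
On the other hand,
$$\mathrm{dist}(v_i,c_i)\ge\rho_{i+1}-\rho_{j+1}\ge\rho_{i+1}/2\ge10\Lambda^2\rho_j.$$
Thus $\mathrm{dist}(v_i,c_i)>\Lambda\,\mathrm{dist}(z,c_i)$, which contradicts $z\in X_i$. This proves the claim.

By (5.2), the window $I_{i+2K+2}$ lies within distance $\rho_{j+1}$ of $\omega$. It is therefore a subinterval of $I_i$ that misses the time of the median $c_i$. So it contains at most half as many vertices of $Q$ as $I_i$ does. Every window contains between 2 and $N$ vertices of $Q$, and hence $M=O(\log N)$. ∎

## 6 Lower Bound for Scalar PGPP on Planar and Separable Graphs

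In this section, we show that the constant $c(\theta)$ cannot be lowered.

**Theorem 6.1.** *For every $\theta\in[0,1]$ and all sufficiently large $n$, there is an acyclic graph $G$ with at most $n$ vertices and linear weights of positive slope such that*
$$p(\mathsf{cost}_G)\ge2^{\,c(\theta)\log^2n-O(\log n\log\log n)}.$$
*The graph has layered treewidth at most $2n^\theta$, and so is $14n^\theta$-separable. For $\theta=0$, it is planar.*

The idea of choosing the digits of the parameter by links with quadratic costs comes from [C83, MS01, GR19]. The recursion in [MS01, GR19] triples the length at each level, while ours doubles it. We also give fewer choices to links that occur more often, which keeps their planar realization small.

Consider a sequence of $K$ *links*, where link $j$ has a level $i(j)\in\{1,\dots,m\}$ and a sign $\sigma_j$. Fix positive integers $q_1,\dots,q_m$. A *profile* is an integer sequence $z=(z_0,\dots,z_K)$ with
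$$z_0=0,\qquad\sigma_j(z_j-z_{j-1})\in\{0,\dots,q_{i(j)}\}\quad\text{for all } j.$$
For $r\in\prod_i\{0,\dots,q_i\}$, the *regular profile* $z^r$ is the one with $\sigma_j(z_j-z_{j-1})=r_{i(j)}$ for all $j$.

**Lemma 6.2.** *For all $q_1,\dots,q_m$, there are a sequence of $K=2^m-1$ links, with $2^{i-1}$ links of level $i$, and a function*
$$\mathcal E(z,x)=\sum_{j=1}^Kg_j(z_j-z_{j-1})^2+\sum_{j=0}^K(\alpha_jz_j^2+\beta_jz_j+\eta_jxz_j),\qquad g_j>0,$$
*such that the following hold for every $r$.*

1. *Each entry of $z^r$ is a sum of some of $r_1,\dots,r_m$.*
2. *For some real $x_r$, the profile $z^r$ is the unique minimizer of $\mathcal E(\cdot,x_r)$ among all profiles.*

*Proof.* We use induction on $m$. For $m=0$ there is one profile, and we take $\mathcal E=0$.

Suppose the lemma holds for $m-1$, with positions $0,\dots,K$ and function $\mathcal E$. Replace position $j$ by two positions holding values $y_j$ and $y'_j$. Their order is $(y_j,y_j')$ if $j$ is even, and $(y_j',y_j)$ if $j$ is odd. The new sequence is thus
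$$y_0,\ y_0',\ y_1',\ y_1,\ y_2,\ y_2',\ \dots$$
Join the two positions by a link of level $m$, with its sign chosen so that $d_j=y_j'-y_j$ lies in $\{0,\dots,q_m\}$. The link between pair $j-1$ and pair $j$ keeps the level and sign of old link $j$. Let $\Delta_j$ be its increment, which is either $y_j-y_{j-1}$ or $y'_j-y'_{j-1}$.

For fixed $\rho$, the new profiles with all $d_j=\rho$ correspond bijectively to the old profiles $y$. The regular profile for $(r,\rho)$ corresponds to $y=z^r$. This gives (1).

Choose $R>4\max_r|x_r|$. For a large $M>0$, define
$$\begin{aligned}\mathcal E'={}&M\sum_j(d_j^2-2xd_j)+\sum_jg_j\Delta_j^2+\sum_j(\alpha_jy_j^2+\beta_jy_j)\\&+R\sum_j\eta_j\Big(xy_j-\frac{(y_j')^2-y_j^2}2\Big).\end{aligned}$$
This function has the required form. Let $x_{(r,\rho)}=\rho+x_r/R$, which is within $1/4$ of $\rho$.

At this point, the first term is minimized exactly when all $d_j=\rho$, and any other choice increases it by at least $M/2$. The remaining terms do not depend on $M$, and there are finitely many profiles and points $x_{(r,\rho)}$. So for large enough $M$, every minimizer at $x_{(r,\rho)}$ has all $d_j=\rho$.

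For such profiles, $\Delta_j=y_j-y_{j-1}$ and $((y_j')^2-y_j^2)/2=\rho y_j+\rho^2/2$. Up to a term independent of $y$, the value of $\mathcal E'$ is then
$$\mathcal E\big(y,R(x_{(r,\rho)}-\rho)\big)=\mathcal E(y,x_r).$$
Its unique minimizer is $y=z^r$, which gives (2). ∎

*Proof of Theorem 6.1.* Put
$$k=\lfloor\min\{\theta,\tfrac12\}\log n\rfloor,\qquad d=\Big\lceil\frac{\log n+k}3\Big\rceil,\qquad m=\lfloor\log n-d-2\log\log n-2\rfloor.$$
For large $n$ we have $0\le d-k\le m$. Let $\kappa=2^k$ and $W=2^d$. Apply Lemma 6.2 with $q_i=\min\{W,\kappa2^{m-i}\}$, which is a multiple of $\kappa$.

**The graph.** The vertices are arranged in columns, each with heights $0,\dots,mW$. A *step* is the set of edges from one column to the next. The source $s$ has height 0 in the first column. We begin by assigning additive costs.

Realize the links in order. Link $j$ uses $q_{i(j)}/\kappa$ steps, numbered $\tau=0,1,\dots$. In step $\tau$, for each integer $0\le\xi\le\kappa$, join height $z$ to height $z+\sigma_j\xi$ whenever both exist. This edge has cost
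$$g_j\big((\tau\kappa+\xi)^2-(\tau\kappa)^2\big)=g_j\sum_{u=\tau\kappa+1}^{\tau\kappa+\xi}(2u-1).$$
A route that crosses the link and moves a total of $\rho$ heights pays $g_j$ times a sum of $\rho$ distinct positive odd numbers. This is at least $g_j\rho^2$. Equality holds only for the route that moves as early as possible.

Add $\alpha_jz^2+\beta_jz+\eta_jxz$ to the cost of every edge entering height $z$ in the last column of link $j$. After all the links, append $mW/\kappa$ steps of cost zero, in which the only edge from height $z$ goes to height $\max\{0,z-\kappa\}$. The sink $t$ has height 0 in the last column.

The heights of an $s$-$t$ path at the ends of the links form a profile $z$. The path costs at least $\mathcal E(z,x)$, and exactly one path with this profile attains that cost. By Lemma 6.2(1), every regular profile stays within the available heights. So for each $r$ there is a unique cheapest path $P_r$ at $x_r$, and these paths are distinct.

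**Composed weights.** Let $c_e(x)$ be the additive cost of $e$, and put $w_e(x)=x+\varepsilon c_e(x)$. (A transfer from additive to time-dependent costs is also used in [FHS14].) For each of the finitely many paths $P$ and points $x_r$,
$$\mathsf{cost}(P)(x_r)=x_r+\varepsilon\sum_{e\in P}c_e(x_r)+O(\varepsilon^2).$$
For small $\varepsilon>0$, all slopes are positive and $P_r$ remains the unique optimum at $x_r$. Each $P_r$ therefore contributes its own piece, and
$$\log p(\mathsf{cost}_G)\ge\sum_{i=0}^{m-1}\min\{d,k+i\}=md-\frac{(d-k)(d-k+1)}2.$$
By the calculation following (4.4), this is $c(\theta)\log^2n-O(\log n\log\log n)$.

**Size and structure.** The links use at most $\sum_i2^{i-1}2^{m-i}=m2^{m-1}$ steps, and at most $m2^m$ steps are appended. So there are at most $4m^22^{m+d}\le n$ vertices.

Assign height $z$ to layer $\lfloor z/\kappa\rfloor$, and take pairs of consecutive columns as bags. This shows that the layered treewidth is at most $2\kappa\le2n^\theta$. Separability follows from Lemma 3.2.

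If $\theta=0$, then $\kappa=1$. Each step then consists of horizontal edges and parallel diagonals joining adjacent heights, so the graph is planar. ∎

**Corollary 6.3.** *Let $\mathcal G$ be a proper minor-closed class containing all planar graphs. The largest table for scalar PGPP with linear weights, over graphs in $\mathcal G$ with at most $n$ vertices, has $n^{(1/6+o(1))\log n}$ entries. The same holds if the graphs must be acyclic and the slopes positive.*

*Proof.* The class excludes some $K_r$ as a minor. By Lemma 3.1, Theorem 4.1 applies with $\theta=O(1/\log n)$. The lower bound is Theorem 6.1 with $\theta=0$. ∎

## 7 Conclusion & Discussion

We have found the leading term of the logarithm of the worst-case table size for scalar PGPP with linear weights, as a function of the separability of the graph. On planar graphs it is $\frac16\log^2n$. Cycles, negative slopes and the passage to any larger proper minor-closed class leave it unchanged.

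Our bounds do not determine the table size up to a polynomial factor. The errors in its logarithm are $O(\log^{5/3}n)$ in the upper bound and $O(\log n\log\log n)$ in the lower bound. Also, Lemma 3.1 and Theorem 4.1 give a bound for graphs with no $K_r$ minor when $r$ is a small power of $n$. We do not know whether that bound is tight.
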